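# Classification Rules Based on U-Statistics with a Fixed Test Sample: A Sharp Bound for the Lehmann Rule and Lower Bounds in Two or More Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A test sample of size $n$ is assigned to one of two populations by comparing two U-statistics. Let $e_1,e_2$ be the asymptotic probabilities of misclassification as the training samples grow. For the rule based on Lehmann's statistic we prove $e_1+e_2<1$ for every $n\ge2$ and all distinct continuous distributions on the line. The constant is best possible. In dimension two or more this guarantee fails for every continuous discrepancy kernel, of any degree, that is nondegenerate near one point mass. For each such kernel and all large $n$, both errors can be close to one although the populations have disjoint supports. For the energy distance and the maximum mean discrepancy this happens at every $n\ge 2$.

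## INTRODUCTION

A sample $z=(z_1,\dots,z_n)$ comes from one of two populations $\Pi_1,\Pi_2$. Their distributions $F_1\ne F_2$ are known only through training samples of sizes $n_1,n_2$. Das Gupta (1964) and Hudimoto (1964) treated this problem with Wilcoxon statistics. Chapter 3 of the report under study, cited as [R], extends their method as follows.

Let $h$ be a kernel, symmetric in its first $m_0$ and in its last $m_1$ arguments. Its mean
$$\theta(F,G)=\iint h\,dF^{m_0}\,dG^{m_1}$$
is to be smallest when $F=G$. Let $V_i$ be the U-statistic formed from $z$ and the $i$th training sample. The rule chooses $\Pi_1$ if $V_1<V_2$, and $\Pi_2$ otherwise.

Fix $n\ge m_0$ and let $n_1,n_2\to\infty$. Then $V_1-V_2$ converges almost surely to
$$T(z)=V(z;F_1)-V(z;F_2),\qquad V(z;F)=\binom n{m_0}^{-1}\sum_{|I|=m_0}\int h(z_I;y)\,dF^{m_1}(y).\tag{0.1}$$
Let $\chi_0(x)$ be $0,\frac12,1$ according as $x$ is negative, zero or positive. The asymptotic probabilities of misclassification (PMC's) are
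$$e_1=\int\chi_0(T)\,dF_1^n,\qquad e_2=1-\int\chi_0(T)\,dF_2^n.\tag{0.2}$$
Tossing a coin gives $e_1+e_2=1$.

Under regularity conditions, [R] proves convergence to these limits, with a rate. It leaves open how large the limits can be. Its exponential bound (3.51) for the Lehmann rule improves on a coin only when $n$ is at least of order $\Delta^{-2}$, where
$$\Delta=\int(F_1-F_2)^2\,d\tfrac{F_1+F_2}2 .$$
By contrast, the rank nearest neighbor rule in Chapter 2 of [R] obeys the bound of Cover and Hart (1967), twice the Bayes risk.

The usual multivariate choice of $\theta$ is now the energy distance or the squared maximum mean discrepancy (Gretton et al., 2012; Sejdinovic et al., 2013). Gerber, Jiang, Polyanskiy and Sun (2023) give sample sizes at which the resulting rule has small errors, together with minimax lower bounds. A lower bound valid for all rules cannot show that a rule is worse than a coin.

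The closest work is that of Bleakley and Ramdas (2026), who take one observation from each of the three sources. They show that a randomized kernel rule, and an order rule on the line, always beat a coin. They also show that the nearest neighbor rule and a clipped Gaussian kernel rule need not do so.

In Chapter 1 we prove that the Lehmann rule of [R] satisfies $e_1+e_2<1$ for all $n\ge 2$ and all distinct continuous distributions. We also show that it satisfies no bound of the Cover–Hart type.

In Chapter 2 we show that this guarantee does not extend to vector observations by any continuous kernel satisfying the conditions (A) and (B) stated there. For every $n$ such a rule is worse than a coin for some pair of smooth densities. Moreover, $\sup_{F_1,F_2}\min(e_1,e_2)\to1$ as $n\to\infty$. For bounded kernels of distance type we also find the exact order of the least favorable probability of correct classification.

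# CHAPTER 1. THE RULE BASED ON THE LEHMANN STATISTIC

## 1.0 Introduction

In this chapter $F_1\neq F_2$ are continuous distribution functions on the line, and $n\ge2$. The kernel is that of Lehmann (1951): $h(x_1,x_2;y_1,y_2)$ is $1$ if both $x$'s lie below both $y$'s or both lie above them, and $0$ otherwise.

We move the law of the test sample continuously from $F_2$ to $F_1$ and show that the probability of choosing $\Pi_2$ decreases. The derivative is an integral over the position of one observation. Both the motion between neighboring observations and the exchange of ranks with a neighbor contribute with the required sign.

## 1.1 Preliminaries

Write $z_{(1)}\le\dots\le z_{(n)}$ for the ordered sample, and put
$$\kappa=1/(n-1),\qquad p_i=(i-1)\kappa .$$
Then
$$V(z;F)=\binom n2^{-1}\sum_{i<j}\Big[F(z_{(i)})^2+\big(1-F(z_{(j)})\big)^2\Big]=\frac2n\sum_i\big(F(z_{(i)})-p_i\big)^2+\text{const}.\tag{1.1}$$

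Let $H=(F_1+F_2)/2$. There is a function $G\not\equiv0$ on $[0,1]$, with Lipschitz constant at most one and $G(0)=G(1)=0$, such that
$$F_1=H+G(H),\qquad F_2=H-G(H).$$
Put $g=G'$. The variables $t_i=H(z_i)$ have density $1+g$ under $F_1$ and $1-g$ under $F_2$. By (1.1), apart from a factor $8/n$ which we drop,
$$T=\sum_{i=1}^nG(t_{(i)})\,(t_{(i)}-p_i).\tag{1.2}$$

For this kernel, (0.2) gives the true limits of the PMC's whenever $n_1/n_2$ stays away from $0$ and $\infty$. Only the case $T(z)=0$ needs comment. Given $z$, the first projection of $V_i$ is a nonconstant affine function of
$$y\mapsto\sum_k\big(F_i(z_{(k)})-p_k\big)\,1(y\le z_{(k)}).$$
If $z$ is drawn from $F_i$, then almost surely $0<F_i(z_{(1)})<F_i(z_{(2)})$, so this projection has positive variance. By asymptotic normality (Hoeffding, 1948), each decision then has limiting probability $\frac12$.

## 1.2 The sum of the asymptotic PMC's

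Fix $n-1$ of the observations, $s_1\le\dots\le s_{n-1}$, and set $s_0=0$, $s_n=1$. When the remaining observation $t$ lies in $(s_{j-1},s_j)$, we have
$$T(t,s)=G(t)(t-p_j)+c_j,$$
where
$$c_j=\sum_{1\le i<j}G(s_i)(s_i-p_i)+\sum_{j\le i<n}G(s_i)(s_i-p_{i+1}).$$
Note that
$$c_{j+1}-c_j=\kappa\,G(s_j).\tag{1.3}$$
For $1\le j<n$ define
$$a_j(y)=y(s_j-p_j)+c_j,\qquad b_j(y)=y(s_j-p_{j+1})+c_{j+1}.$$
Integrals from $0$ to a negative number carry their usual sign.

**Lemma 1.1.** *Let $I(s)=\int_0^1\chi_0(T(t,s))\,g(t)\,dt$. Then*
$$I(s)\le-\sum_{j=1}^{n-1}\int_0^{G(s_j)}\big[\chi_0(b_j(y))-\chi_0(a_j(y))\big]\,dy,\tag{1.4}$$
*and every integral in the sum is nonnegative.*

**Proof.** By (1.3), $b_j(y)-a_j(y)=\kappa(G(s_j)-y)$. On the range of integration this has the sign of $G(s_j)$, which proves the last assertion.

To prove (1.4), first replace $\chi_0$ by a smooth, bounded, nondecreasing function $\chi$. Put
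$$\Theta_j(t)=\int_0^{G(t)}\chi\big(y(t-p_j)+c_j\big)\,dy .$$
This function is Lipschitz. For almost every $t\in(s_{j-1},s_j)$,
$$\Theta_j'(t)=\chi(T(t,s))\,g(t)+\int_0^{G(t)}y\,\chi'\big(y(t-p_j)+c_j\big)\,dy .$$
The last integral is nonnegative for either sign of $G(t)$. Also $\Theta_1(0)=\Theta_n(1)=0$. Therefore
$$\int_0^1\chi(T)\,g\,dt\le\sum_{j=1}^n\big[\Theta_j(s_j)-\Theta_j(s_{j-1})\big]=-\sum_{j=1}^{n-1}\big[\Theta_{j+1}(s_j)-\Theta_j(s_j)\big].$$
This is (1.4) for $\chi$. Now take $\chi(x)=\Phi(x/\varepsilon)$, with $\Phi$ the standard normal distribution function. Let $\varepsilon\to0$ and use bounded convergence. ∎

**Lemma 1.2.** *$I(s)<0$ on a set of positive Lebesgue measure.*

**Proof.** Since $G$ is continuous and not identically zero, there are $j$ and $x\in(p_j,p_{j+1})$ with $G(x)\ne0$. Consider the configuration with $s_i=0$ for $i<j$, $s_j=x$, and $s_i=1$ for $i>j$. There
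$$a_j(0)=G(x)(x-p_{j+1}),\qquad b_j(0)=G(x)(x-p_j).$$
These numbers have strictly opposite signs. The same holds for $a_j(y)$ and $b_j(y)$ when $|y|$ is small and $s$ is any ordered configuration near this one. For such $s$ the $j$th integral in (1.4) is positive. ∎

**Theorem 1.1.** *For the Lehmann rule, $e_1+e_2<1$ for every $n\ge2$ and all distinct continuous distributions $F_1,F_2$ on the line.*

**Proof.** For $-1\le\tau\le1$ put
$$J(\tau)=\int_{[0,1]^n}\chi_0(T)\prod_{i=1}^n\big(1+\tau g(t_i)\big)\,dt .$$
Then $e_1+e_2-1=J(1)-J(-1)$. Extend $I$ symmetrically to unordered arguments. Since $T$ is symmetric,
$$J'(\tau)=n\int_{[0,1]^{n-1}}I(s)\prod_{i=1}^{n-1}\big(1+\tau g(s_i)\big)\,ds.\tag{1.5}$$
The product is positive when $|\tau|<1$. By Lemmas 1.1 and 1.2, $J'(\tau)<0$ for all such $\tau$. ∎

**Remark.** For $n=2$, (1.4) gives
$$I(s)\le-|G(s)|\min\Big\{\frac s{1-s},\frac{1-s}s\Big\}\le-G(s)^2 .$$
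Since $\Delta=4\int G^2$, integrating (1.5) yields $e_1+e_2\le1-\Delta$.

## 1.3 Two examples

The constant in Theorem 1.1 cannot be lowered, even when the Bayes risk is zero. Nor can the two PMC's be bounded separately.

**Proposition 1.1.** *Fix $n\ge2$ and use the Lehmann rule.*

*(i) There is a sequence of pairs of mutually singular continuous distributions along which $e_1\to\frac12$ and $e_2\to\frac12$.*

*(ii) The supremum of $e_1$ over distinct continuous pairs is one.*

**Proof.** We use the distribution functions $t\pm G(t)$ on $[0,1]$.

(i) Let $G(t)$ be the distance from $t$ to the nearest multiple of $1/q$, where $q$ is a positive integer. Then $g=\pm1$, so the two distributions are mutually singular.

Under either of them, $(t,qG(t))$ converges in law as $q\to\infty$ to $(U,Y)$, with $U$ and $Y$ independent and uniform on $(0,1)$ and $(0,\frac12)$. Hence $qT$ converges in law to $\sum_iY_i(U_{(i)}-p_i)$. This law has no atoms. It is symmetric about zero because $p_{n+1-i}=1-p_i$.

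(ii) Let $G(t)=\varepsilon t(1-t)e^{-\lambda t}$. The sign of $T$ does not depend on $\varepsilon>0$. For distinct $t_i\in(0,1)$ and large $\lambda$, the first term of (1.2) dominates, and it is positive since $p_1=0$. Thus the Lebesgue measure of $\{T>0\}$ tends to one as $\lambda\to\infty$. For fixed $\lambda$, $e_1$ tends to that measure as $\varepsilon\to0$. ∎

# CHAPTER 2. RULES BASED ON CONTINUOUS KERNELS

## 2.0 Introduction

The observations now lie in $\mathbb R^p$ with $p\ge2$, and $h$ is continuous. All distributions considered have compact support. A *square* means a closed two-dimensional square in $\mathbb R^p$.

Suppose conditions (3.34) and (3.35) of [R] hold for every pair of distinct distributions. Then $\theta(F,F)$ is a constant, which we subtract from $h$. We need only the following consequence.

**(A)** $\theta(F,F)=0\le\theta(F,G)$ for all $F,G$.

For a point $o$ put
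$$K(x,y)=-h(x,o,\dots,o;\,y,o,\dots,o).$$
Our nondegeneracy condition is the following.

**(B)** For some point $o$ and some square $S$, $K(x,x)K(y,y)>K(x,y)^2$ for all distinct $x,y\in S$.

By Lemma 2.4 below, (B) says that, for distributions on $\{o,x,y\}$ near the point mass $\delta_o$, the leading term of $\theta(F,G)$ is a positive definite quadratic form in $F-G$.

A kernel is of *distance type* if
$$h(x_1,x_2;y_1,y_2)=\tfrac12\sum_{i,j}\rho(x_i,y_j)-\rho(x_1,x_2)-\rho(y_1,y_2),\qquad \rho(x,y)=\|\varphi(x)-\varphi(y)\|^2,\tag{2.1}$$
where $\varphi$ is a continuous one-to-one map into a real Hilbert space. Then
$$\theta(F,G)=2\Big\|\int\varphi\,d(F-G)\Big\|^2 .$$
Examples are the energy distance and the maximum mean discrepancy of any continuous characteristic kernel.

If this $\theta$ vanishes only when $F=G$, then (B) holds. It continues to hold when any other discrepancy with a continuous kernel satisfying (A), of any degree, is added to $\theta$.

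The examples below put nearly all the relevant mass of the two populations on two close layers. A small remaining mass then reverses the decision on both layers.

## 2.1 Two close layers

Throughout this section $S$ is a square and $\psi$ is a continuous one-to-one map of $S$ into a real Hilbert space, which we may take to be separable. Put $M=\max_S\|\psi\|$. For a signed measure $\nu$, write $|\nu|$ for its total variation and $\mu(\nu)=\int\psi\,d\nu$. Let $E$ be the linear span of the differences $\psi(x)-\psi(y)$.

The first lemma is a form of a classical projection theorem of Nöbeling. Its proof uses Lebesgue's covering theorem (Hurewicz and Wallman, 1941): if finitely many closed sets cover a square and none meets two opposite sides, then some point belongs to three of them.

**Lemma 2.1.** *There are $v_1,v_2\in E$ and constants $c_1,c_2$ such that the image of $S$ under*
$$f=\big(\langle v_1,\psi\rangle-c_1,\ \langle v_2,\psi\rangle-c_2\big)$$
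*contains the closed unit disc.*

**Proof.** Take the side of $S$ as the unit of length. Each pair $x\neq y$ is separated by the function $\langle v,\psi\rangle$ with $v=\psi(x)-\psi(y)$. By compactness and scaling, there are $v_1,\dots,v_q\in E$, $q\geq 2$, such that the functions $k_j=\langle v_j,\psi\rangle$ satisfy
$$\max_j|k_j(x)-k_j(y)|>1\quad\text{whenever }|x-y|\ge1 .$$

Suppose that every compact set $(k_i,k_j)(S)$, $i\ne j$, has empty interior. By Baire's theorem there is $b\in\mathbb R^q$ such that each of these sets misses the corresponding lattice $(b_i,b_j)+\mathbb Z^2$. Each point of $k(S)$ then lies in at most two of the closed unit cubes of the lattice $b+\mathbb Z^q$. The preimages of these cubes contradict Lebesgue's theorem.

So some $(k_i,k_j)(S)$ contains a disc, which we translate and rescale. ∎

The next lemma is where the second dimension is used. It rests on the classical fact that the Radon transform in the plane gains half a derivative (Natterer, 1986).

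**Lemma 2.2.** *Let $0<\delta<\frac14$. There are a unit vector $\omega\in\mathbb R^2$, numbers $t\in[0,\frac12]$ and $b\in(0,\delta)$, and finitely supported probability measures $P$ on $\{\omega\cdot f=t\}$ and $Q$ on $\{\omega\cdot f=t+b\}$, such that*
$$\|\mu(P)-\mu(Q)\|^2<\delta b .$$

**Proof.** Since $f$ is continuous on a compact metric space, it has a Borel right inverse $s$ on the unit disc. Put $u=\psi\circ s$ on the disc and $u=0$ outside. Let $R(\omega,t)$ be the integral of $u$ along the line $\{\xi:\omega\cdot\xi=t\}$.

For each coordinate of $u$ in an orthonormal basis, the Fourier transform of $R(\omega,\cdot)$ at $r$ is $\hat u(r\omega)$. Moreover,
$$\int_0^\infty|e^{irb}-1|^2\,b^{-2}\,db=\pi|r|.$$
Apply Plancherel's formula on the line, pass from polar to Cartesian coordinates, and apply it again in the plane. Summing over the basis, with $\omega$ ranging over a half circle, we get
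$$\iint\int_0^\infty\frac{\|R(\omega,t+b)-R(\omega,t)\|^2}{b^2}\,db\,dt\,d\omega=2\pi^2\int\|u\|^2<\infty.\tag{2.2}$$

The chord at distance $t$ from the center has length $\ell(t)=2\sqrt{1-t^2}$. Let $m(\omega,t)=R(\omega,t)/\ell(t)$ be the mean of $u$ on this chord. On $[0,\frac34]$ we have $\ell\ge1$ and $|\ell'|\le3$. Hence, for $0\le t\le\frac12$ and $0<b<\delta$,
$$\|m(\omega,t+b)-m(\omega,t)\|\le\|R(\omega,t+b)-R(\omega,t)\|+3Mb .$$
By (2.2), $\|m(\omega,t+b)-m(\omega,t)\|^2/b^2$ is integrable over this range. The function $\delta/b$ is not. So at some point of the range,
$$\|m(\omega,t+b)-m(\omega,t)\|^2<\delta b .$$

The two means belong to the closed convex hulls of $\psi(\{\omega\cdot f=t+b\})$ and $\psi(\{\omega\cdot f=t\})$. Approximating them by finite convex combinations completes the proof. ∎

**Lemma 2.3.** *There is a constant $L$, depending only on $\psi$, with the following property. For each $0<\varepsilon<1$ there are finitely supported probability measures $P,Q$ on $S$, a finitely supported signed measure $\sigma$ with $\sigma(S)=0$, and a number $\tau$, such that*
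$$w=\mu(P-Q+\sigma)\quad\text{and}\quad W=\langle w,\psi\rangle-\tau$$
*satisfy:*

*(i) for some $a>0$, $W=-a$ on the support of $P$ and $W=a$ on the support of $Q$;*

*(ii) $|\sigma|\le L\varepsilon$, $|\tau|\le L\varepsilon$ and $\|w\|\ge\varepsilon/(4M)$;*

*(iii) for every finite nonnegative measure $\nu$ on $S$ there is a nonnegative one-point measure $\Gamma$ with $|\Gamma|\le L|\nu|$ and*
$$\int W\,d(P+Q+\nu+2\Gamma)=0 .$$

**Proof.** Apply Lemma 2.2 with $\delta=\varepsilon\min\{\frac18,\frac1{16M}\}$. Among probability measures on the two finite sets obtained, choose $P$ and $Q$ to minimize the norm of $u_0=\mu(P)-\mu(Q)$. This is the nearest-points construction used for support vector machines (Bennett and Bredensteiner, 2000). We still have $\|u_0\|^2<\delta b<\delta^2$.

A little mass can be moved in either direction between two points of the support of $P$. By minimality, $\langle u_0,\psi\rangle$ is therefore constant on that support, with value $\langle u_0,\mu(P)\rangle$. The same holds for $Q$.

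Write $v_j=\mu(\sigma_j)$, where $\sigma_j$ is finitely supported and $\sigma_j(S)=0$. Put $\sigma=\varepsilon(\omega_1\sigma_1+\omega_2\sigma_2)$, and choose $\tau$ so that
$$W(x)=\Big\langle u_0,\ \psi(x)-\frac{\mu(P)+\mu(Q)}2\Big\rangle+\varepsilon\Big(\omega\cdot f(x)-t-\frac b2\Big).\tag{2.3}$$
Then (i) holds with $a=(\varepsilon b-\|u_0\|^2)/2>0$.

The first term of (2.3) has absolute value at most $2M\delta\le\varepsilon/8$. It follows that $|\sigma|$, $|\tau|$ and $\max|W|$ are at most $L_0\varepsilon$, with $L_0$ depending only on $\psi$.

At points $x_\pm$ with $f(x_\pm)=\pm\omega$ we have $\pm W(x_\pm)\ge\varepsilon/4$. Hence $2M\|w\|\ge\varepsilon/2$, which completes (ii).

For (iii), note that $\int W\,d(P+Q)=0$ and $|\int W\,d\nu|\le L_0\varepsilon|\nu|$. We may therefore take for $\Gamma$ a mass of at most $2L_0|\nu|$ at $x_+$ or at $x_-$. ∎

## 2.2 Rules of distance type

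For the kernel (2.1), put $\mu_i=\int\varphi\,dF_i$ and $D=\|\mu_1-\mu_2\|$. Direct calculation from (0.1) gives
$$T(z)=-\frac4n\sum_{i=1}^n\Psi(z_i),\qquad \Psi(x)=\Big\langle\varphi(x)-\frac{\mu_1+\mu_2}2,\ \mu_1-\mu_2\Big\rangle.\tag{2.4}$$

We shall use the inequality of Feige (2006). If $X_1,\dots,X_n$ are independent, nonnegative and of mean one, then for every $\delta>0$,
$$\Pr\Big(\sum X_i<n+\delta\Big)\ge\min\Big\{\frac\delta{1+\delta},\frac1{13}\Big\}.\tag{2.5}$$

**Theorem 2.1.** *Let $h$ be a kernel of distance type on $\mathbb R^p$, $p\ge2$.*

*(i) There are constants $C,d_0>0$ such that, for each $d\in(0,d_0)$, some pair of $C^\infty$ densities with disjoint compact supports has $D\ge d$ and*
$$1-e_i\le Cnd\qquad(i=1,2;\ n\ge2).$$

*(ii) If $\|\varphi\|\le M$ everywhere, then every pair with $D>0$ satisfies*
$$1-e_i\ge\frac1{13}\min\Big\{1,\frac{nD}{4M}\Big\}\qquad(i=1,2;\ n\ge2).$$

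Thus, for every fixed $n\geq 2$, both PMC's can be arbitrarily close to one. For bounded $\varphi$ and $d<d_0$, the infimum of $\max_i(1-e_i)$ over pairs with $D\ge d$ has exact order $\min(1,nd)$.

**Proof.** (i) Apply Lemma 2.3 to the restriction $\psi$ of $\varphi$ to a square. Let $\sigma=\sigma_+-\sigma_-$ be the Jordan decomposition, and take $\Gamma$ from part (iii) with $\nu=\sigma_++\sigma_-$.

The measures $P+\sigma_++\Gamma$ and $Q+\sigma_-+\Gamma$ have the same mass $s$. It satisfies $1\le s\le1+L'\varepsilon$, where $L'=L+L^2$. Divide the two measures by $s$ to obtain $F_1$ and $F_2$.

Then $\mu_1-\mu_2=w/s$. The choice of $\Gamma$ gives $\langle w,\mu_1+\mu_2\rangle=2\tau$. Hence $\Psi=W/s$. So $\Psi<0$ on a set of $F_1$-probability at least $1/s$, and $\Psi>0$ on a set of $F_2$-probability at least $1/s$. If $L'\varepsilon\le1$, we also have $D\ge\varepsilon/(8M)$, where $M=\max\|\psi\|$.

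Now replace every atom by a smooth density on a small ball near it, using disjoint closed balls for the two populations. By continuity the two statements about signs persist, and $D\ge\varepsilon/(16M)$. From (2.4),
$$e_i\ge s^{-n}\ge1-nL'\varepsilon .$$
Take $\varepsilon=16Md$.

(ii) Under $F_1$, the variables $Y_i=\Psi(z_i)/D$ are at most $2M$ and have mean $D/2\le M$. Put
$$X_i=\frac{2M-Y_i}{2M-D/2}.$$
These variables are nonnegative with mean one. The event $T<0$ is the event $\sum X_i<n+\delta$, where $\delta=nD/(4M-D)\ge nD/(4M)$. Apply (2.5). The case of $F_2$ is symmetric. ∎

## 2.3 Kernels of arbitrary degree

For a general kernel, $T$ is neither additive in the observations nor linear in $F_1-F_2$. We recover both properties to leading order by placing most of the mass at $o$.

For a finitely supported nonnegative measure $\alpha$ on $\mathbb R^p\setminus\{o\}$ with $|\alpha|\le1$, write
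$$F_\alpha=(1-|\alpha|)\delta_o+\alpha .$$

**Lemma 2.4.** *Let $h$ be continuous and satisfy (A). Then $h$ vanishes whenever at most one of its arguments differs from $o$. There is a continuous map $\varphi$ into a Hilbert space such that $K(x,y)=\langle\varphi(x),\varphi(y)\rangle$. For fixed finitely supported nonnegative $\alpha,\beta$, as $\eta\downarrow0$,*
$$\theta(F_{\eta\alpha},F_{\eta\beta})=\frac{m_0m_1}2\,\eta^2\Big\|\int\varphi\,d(\alpha-\beta)\Big\|^2+O(\eta^3).\tag{2.6}$$

**Proof.** Fix a finite set not containing $o$, and regard measures on it as vectors. Then $\Theta(\alpha,\beta)=\theta(F_\alpha,F_\beta)$ is a polynomial.

If $\alpha$ has small positive entries, then $\beta=\alpha$ is an interior minimum of $\Theta(\alpha,\cdot)$, with value zero. Thus $\Theta$ and $\nabla_\beta\Theta$ vanish on an open part of the diagonal, and hence on the whole diagonal.

In the variables $\alpha$ and $\alpha-\beta$, every monomial of $\Theta$ therefore has degree at least two in $\alpha-\beta$. So
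$$\Theta(\alpha,\beta)=q(\alpha-\beta,\alpha-\beta)+\text{terms of degree at least three},$$
where $q$ is a symmetric bilinear form. It is nonnegative definite, since $\Theta\ge0$ and every vector is a difference of nonnegative vectors.

The absence of constant and linear terms is the first assertion. Comparing the terms bilinear in $\alpha$ and $\beta$ then gives
$$q(\alpha,\beta)=\frac{m_0m_1}2\iint K\,d\alpha\,d\beta .$$
Hence $K$ is a continuous, symmetric, nonnegative definite kernel. Let $\varphi$ be its feature map. ∎

**Theorem 2.2.** *Let $h$ be a continuous kernel of any degree on $\mathbb R^p$, $p\ge2$, satisfying (A) and (B).*

*(i) For every $n\ge m_0$ there is a pair of compactly supported $C^\infty$ densities with $e_1+e_2>1$.*

*(ii) For every $\gamma>0$ and all sufficiently large $n$, there is a pair of $C^\infty$ densities with disjoint compact supports for which $e_1>1-\gamma$ and $e_2>1-\gamma$.*

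**Proof.** *Construction.* Let $\varphi$ be as in Lemma 2.4. By (B), $\varphi(x)$ and $\varphi(y)$ are linearly independent for distinct $x,y\in S$. In particular $o\notin S$. Let $x_0$ be the center of $S$, and put
$$v_0=\varphi(x_0)/\|\varphi(x_0)\|^2,\qquad r(x)=\langle v_0,\varphi(x)\rangle .$$
Shrink $S$ about $x_0$ so that $\frac12\le r\le2$ on $S$. The map $\psi=\varphi/r$ is continuous and one-to-one on $S$, and $\langle v_0,\psi\rangle=1$.

Apply Lemma 2.3 to $\psi$, and put
$$\sigma'=\sigma-\tau\|\varphi(x_0)\|^{-2}\delta_{x_0},\qquad w'=\mu(P-Q+\sigma')=w-\tau v_0 .$$
Then $\langle w',\psi\rangle=W$. Take $\Gamma$ from Lemma 2.3(iii) with $\nu=\sigma'_++\sigma'_-$, and define
$$\alpha=r^{-1}(P+\sigma'_++\Gamma),\qquad \beta=r^{-1}(Q+\sigma'_-+\Gamma).$$
Write $\alpha=\tilde P+A$ and $\beta=\tilde Q+B$, where $\tilde P=r^{-1}P$ and $\tilde Q=r^{-1}Q$. With $L''$ independent of $\varepsilon$, we have
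$$|\tilde P|\ge\tfrac12,\qquad|\tilde Q|\ge\tfrac12,\qquad|A|+|B|\le L''\varepsilon.\tag{2.7}$$
Also $\int\varphi\,d(\alpha-\beta)=w'$, and by the choice of $\Gamma$,
$$\Big\|\int\varphi\,d\alpha\Big\|^2-\Big\|\int\varphi\,d\beta\Big\|^2=\int rW\,d(\alpha+\beta)=0.\tag{2.8}$$

Let $F_1=F_{\eta\alpha}$ and $F_2=F_{\eta\beta}$. By (0.1), $T(z)$ is the average of
$$U(\zeta)=\int h(\zeta;y)\,d(F_1^{m_1}-F_2^{m_1})(y)$$
over the subsamples $\zeta$ of $z$ of size $m_0$. For fixed $\varepsilon$, and arguments in $S\cup\{o\}$,
$$\begin{aligned}
U(o,\dots,o)&=O(\eta^3),\\
U(x,o,\dots,o)&=-m_1\eta\,r(x)W(x)+O(\eta^2)\qquad(x\in S),\\
U(\zeta)&=O(\eta)\qquad\text{for every }\zeta .
\end{aligned}\tag{2.9}$$
Indeed, the first quantity is $\theta(\delta_o,F_1)-\theta(\delta_o,F_2)$, so (2.6) and (2.8) apply. The other two estimates follow by expanding the product measures to first order in $\eta$.

*Proof of (ii).* Put $\lambda=\varepsilon^{-1/2}$ and $\eta=\lambda/n$. Suppose that $z$ consists of points $x_1,\dots,x_k\in S$ and $n-k$ copies of $o$, with $k$ at most a fixed number $k_0$.

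The proportion of subsamples made up of a given $x_j$ and copies of $o$ is $m_0/n+O(n^{-2})$. The proportion containing two or more of the $x_j$ is $O(n^{-2})$. Thus (2.9) gives
$$n^2\,T(z)=-m_0m_1\lambda\sum_{j=1}^kr(x_j)W(x_j)+O(1/n).\tag{2.10}$$
For large $n$, it follows that $T>0$ whenever $1\le k\le k_0$ and all the $x_j$ lie in the support of $P$. Likewise $T<0$ when they all lie in the support of $Q$.

Under $F_1$, the numbers of observations drawn from the components $\eta\tilde P$ and $\eta A$ converge to independent Poisson variables with means $\lambda|\tilde P|$ and $\lambda|A|$. The corresponding statement holds under $F_2$.

Choose $\varepsilon$ so that $e^{-\lambda/2}+L''\sqrt\varepsilon<\gamma/2$, and then choose $k_0$ large. By (2.7) and (2.10), for all large $n$,
$$F_1^n(T>0)>1-\gamma,\qquad F_2^n(T<0)>1-\gamma .$$

For each such $n$, replace the atoms by smooth densities on nearby small balls, disjoint for the two populations. Only finitely many strict inequalities for $T$ are involved, and they persist because $h$ is continuous.

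*Proof of (i).* Fix $n\ge m_0$, and take $\varepsilon$ with $L''\varepsilon\le\frac14$. By (2.9),
$$T(x,o,\dots,o)=-\frac{m_0m_1}n\,\eta\,r(x)W(x)+O(\eta^2).$$
For small $\eta$ this is positive on the support of $P$ and negative on the support of $Q$.

Convolve $F_1$ and $F_2$ with the same smooth density, concentrated so near the origin that these signs persist. For a configuration $c$ of $n$ atoms, let $\pi(c)$ be the probability that the limiting rule for the smoothed pair chooses $\Pi_2$, given that the sample before smoothing is $c$. This function is the same under both populations.

We have $\pi(x,o,\dots,o)=1$ on the support of $P$ and $\pi(x,o,\dots,o)=0$ on the support of $Q$. Put $\pi_0=\pi(o,\dots,o)\in[0,1]$. For the smoothed pair,
$$\begin{aligned}
e_1+e_2-1&=\int\pi\,d(F_1^n-F_2^n)\\
&=n\eta\int\big[\pi(x,o,\dots,o)-\pi_0\big]\,d(\alpha-\beta)(x)+O(\eta^2)\\
&\ge n\eta\big[(1-\pi_0)|\tilde P|+\pi_0|\tilde Q|-|A|-|B|\big]-O(\eta^2)\\
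&\ge n\eta/4-O(\eta^2).
\end{aligned}$$
The remainder is uniform over functions $\pi$ with values in $[0,1]$. The last expression is positive for small $\eta$. ∎

## 2.4 Closing remarks

**Ties.** The proofs in this chapter never use the value $\chi_0(0)$. The lower bounds on $e_1$, $e_2$ and $e_1+e_2$ therefore hold for the lower limits of the corresponding actual PMC's as $n_1,n_2\to\infty$, however ties are resolved.

**The dimension cannot be lowered.** On the line, take (2.1) with $\rho(x,y)=|x-y|$. Then $T=\frac2n\sum\xi(z_i)$, where $\xi$ is Lipschitz and $\xi'=2(F_1-F_2)$ almost everywhere. For smooth nondecreasing $\chi$ and any constant $c$, integration by parts gives
$$\int\chi(\xi+c)\,d(F_1-F_2)=-2\int\chi'(\xi+c)\,(F_1-F_2)^2\,dx\le0 .$$
Replacing the observations one at a time, and letting $\chi\to\chi_0$, yields $e_1+e_2\le1$.

**Some regularity of the kernel is needed.** Following Bleakley and Ramdas (2026), one may encode $\mathbb R^p$ in $\mathbb R$ by a Borel injection. By Theorem 1.1, the Lehmann rule applied to the codes has $e_1+e_2<1$ for all distinct atomless distributions.

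**What is not settled.** We do not know whether (B) can be replaced by the assumption that $\theta(F,G)>0$ whenever $F\ne G$. Multivariate rank kernels are discontinuous and are not covered by Theorem 2.2. Finally, Theorem 1.1 concerns the limit of large training samples and makes no claim for fixed $n_1,n_2$.

## REFERENCES

[R] The report under study, on plug-in, rank nearest neighbor, U-statistic and sequential classification rules. See especially Chapter 3, Proposition 3.1 and Section 3.3.

Bennett, K. P. and Bredensteiner, E. J. (2000). Duality and geometry in SVM classifiers. *Proc. 17th Int. Conf. Machine Learning*, 57–64.

Bleakley, K. and Ramdas, A. (2026). Extreme classification: beating chance with one training example from each class. arXiv:2609.20897.

Cover, T. M. and Hart, P. E. (1967). Nearest neighbor pattern classification. *IEEE Trans. Inform. Theory* **13**, 21–27.

Das Gupta, S. (1964). Nonparametric classification rules. *Sankhyā A* **26**, 25–30.

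Feige, U. (2006). On sums of independent random variables with unbounded variance and estimating the average degree in a graph. *SIAM J. Comput.* **35**, 964–984.

Gerber, P. R., Jiang, T., Polyanskiy, Y. and Sun, R. (2023). Kernel-based tests for likelihood-free hypothesis testing. arXiv:2308.09043.

Gretton, A., Borgwardt, K. M., Rasch, M. J., Schölkopf, B. and Smola, A. (2012). A kernel two-sample test. *J. Mach. Learn. Res.* **13**, 723–773.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **19**, 293–325.

Hudimoto, H. (1964). On a distribution-free two-way classification. *Ann. Inst. Statist. Math.* **16**, 247–253.

Hurewicz, W. and Wallman, H. (1941). *Dimension Theory*. Princeton University Press.

Lehmann, E. L. (1951). Consistency and unbiasedness of certain nonparametric tests. *Ann. Math. Statist.* **22**, 165–179.

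Natterer, F. (1986). *The Mathematics of Computerized Tomography*. Teubner and Wiley.

Sejdinovic, D., Sriperumbudur, B., Gretton, A. and Fukumizu, K. (2013). Equivalence of distance-based and RKHS-based statistics in hypothesis testing. *Ann. Statist.* **41**, 2263–2291.
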